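# A SHORT PROOF OF THE CROSS-VALIDATION THEOREMS FOR REGRESSION WITH DISCRETE REGRESSORS

Claude

*Autonomous unpublished manuscript*

We give an elementary proof of the main results of Ouyang, Li, and Racine (2009) on least squares cross-validation for kernel regression with finitely supported regressors. For independent and identically distributed data with a square integrable response, the smoothing parameters of the relevant regressors are $O_p(n^{-1})$ when all regressors are relevant and $O_p(n^{-1/2})$ otherwise. Under a nondegeneracy condition on the noise and the support, the probability that all irrelevant regressors are smoothed out has a limit strictly between zero and one. The proof rests on an exact formula for the criterion and one sum-of-squares identity. It does not require the irrelevant regressors to be independent of the relevant ones.

## 1. INTRODUCTION

Kernel methods for categorical data, which go back to Aitchison and Aitken (1976), let a sparsely populated cell borrow observations from other cells. The amount of borrowing is usually chosen by cross-validation (CV). Hall, Li, and Racine (2007) showed that, in a regression with a relevant continuous regressor, CV asymptotically removes irrelevant regressors. Ouyang, Li, and Racine (2009), henceforth OLR, found that the purely discrete model behaves differently. Their Theorem 2.1 gives the rate $n^{-1}$ for the smoothing parameters when all regressors are relevant. Their Theorem 3.1 allows irrelevant regressors and gives the rate $n^{-1/2}$, together with a positive probability of removal. The method was later extended to varying-coefficient models by Li, Ouyang, and Racine (2013) and by Feng, Gao, Peng, and Zhang (2017).

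OLR's proofs occupy some 25 pages, and we know of no shorter treatment. They first establish consistency and then expand the random denominator of the estimator. The resulting terms are controlled by decompositions of second- and third-order $U$-statistics, moment inequalities, and a covering argument.

In this paper we prove both theorems without any of these steps. Up to a constant, the CV criterion is exactly a lack-of-fit term plus a penalty, and both are explicit functions of cell statistics. A symmetrization bounds the lack of fit from below over the whole parameter range. Comparing the minimizer with the point at which the relevant parameters are set to zero then gives both rates at once. Comparing it with the point at which the irrelevant parameters are set to one gives the positive probability of removal. A separate scaling argument shows that this probability converges and that its limit is below one.

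Several ingredients are familiar. The exact formula is a version of the leave-one-out shortcut for linear smoothers (see Craven and Wahba, 1979). Kiefer and Racine (2009) and Heiler and Mareckova (2021) treat discrete kernel estimators as weighted averages of cell means. The latter also obtain functions of a normal vector as limits of plug-in smoothing weights. The symmetrization is the usual identity for the quadratic form of a graph Laplacian (see von Luxburg, 2007), and rescaling a criterion to study its minimizer is standard (see van der Vaart, 1998). Our contribution is to combine these into two finite-sample comparisons, Lemmas A.3 and B.1, that replace the expansions.

Sections 2 and 3 state the results, which are proved in Appendixes A and B. Section 4 works out an example that those proofs do not need. It also explains why we do not reprove OLR's Theorem 3.2, on asymptotic normality with irrelevant regressors: that statement fails in the example.

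## 2. CROSS-VALIDATED SMOOTHING: THE RELEVANT REGRESSOR CASE

Let

$$Y_i=g(X_i)+u_i,\qquad \mathrm E(u_i|X_i)=0,$$

where $X_i$ has $r$ discrete components, each taking at least two values. Its support $\mathcal D$ is finite and need not be a product set. For $x\in\mathcal D$, write $p(x)=\Pr(X_i=x)>0$ and $\sigma^2(x)=\mathrm E(u_i^2|X_i=x)$. For $\lambda\in[0,1]^r$, and with $0^0=1$, the kernel is

$$L(x,z,\lambda)=\prod_{s=1}^r\lambda_s^{\mathbf 1(x_s\ne z_s)}.$$

The estimators are

$$\hat p(x)=\frac1n\sum_{j=1}^nL(X_j,x,\lambda),\qquad \hat g(x)=\frac{1}{n\hat p(x)}\sum_{j=1}^nY_jL(X_j,x,\lambda).$$

Let $\hat g_{-i}$ be the estimator computed without observation $i$. Throughout, $\hat\lambda$ is any measurable minimizer¹ over $[0,1]^r$ of

$$CV(\lambda)=\sum_{i=1}^n[Y_i-\hat g_{-i}(X_i)]^2 .$$

**Assumption 1.** The pairs $(X_i,Y_i)$ are independent copies of $(X,Y)$, and $\mathrm E(Y^2)<\infty$.

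**Assumption 2.** For each $s=1,\dots,r$, there are $x,z\in\mathcal D$ that differ only in component $s$ and satisfy $g(x)\neq g(z)$.

Because $\mathcal D$ is finite, Assumption 1 is the same as OLR's. Their second assumption says that the sums

$$\sum_{z\in\mathcal D}p(z)[g(x)-g(z)]L(x,z,\lambda),\qquad x\in\mathcal D,\tag{1}$$

vanish only at $\lambda=0$. Taking $\lambda$ to be the $s$th unit vector shows that this implies Assumption 2.²

**THEOREM 2.1.** *If Assumptions 1 and 2 hold, then $\hat\lambda_s=O_p(n^{-1})$ for $s=1,\dots,r$.*

The limit distribution of the estimator follows directly.

**THEOREM 2.2.** *Let Assumptions 1 and 2 hold, and let $x\in\mathcal D$ have $\sigma^2(x)>0$. With all estimators evaluated at $\hat\lambda$,*

$$\frac{\sqrt n\,[\hat g(x)-g(x)]}{\sqrt{\hat\sigma^2(x)/\hat p(x)}}\xrightarrow{d}N(0,1),$$

*where $\hat\sigma^2(x)=[n\hat p(x)]^{-1}\sum_i[Y_i-\hat g(X_i)]^2L(X_i,x,\hat\lambda)$.*

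Both theorems are proved in Appendix A.

## 3. CROSS-VALIDATED SMOOTHING: THE IRRELEVANT REGRESSOR CASE

Now split $x=(\bar x,\tilde x)$ into its first $r_1\ge1$ and its last $r_2=r-r_1\geq 1$ components. Split $\lambda=(\tau,\mu)$ and $\hat\lambda=(\hat\tau,\hat\mu)$ in the same way, keeping the original indexes of the components.

**Assumption 3.**

(a) The value $g(x)$ depends only on $\bar x$, and the requirement of Assumption 2 holds for $s=1,\dots,r_1$.

(b) For each $s>r_1$, there are $x,z\in\mathcal D$ with $\bar x=\bar z$, $x_s\ne z_s$, and $\sigma^2(x)>0$.

OLR assume that $\widetilde X$ is independent of $(Y,\overline X)$, and they impose their condition on the sums (1) for the relevant regressors. Independence makes $\mathcal D$ the product of the supports of $\overline X$ and $\widetilde X$, and it makes $g$ and $\sigma^2$ functions of $\bar x$. Part (a) then follows as in Section 2, and part (b) reduces to $\mathrm E(u_i^2)>0$.

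This last condition is implicit in OLR, whose Lemma B.3 takes a weighted sum of error variances to be positive. It cannot be omitted. Without noise, $CV(0,\mu)=0$ for every $\mu$, so $\hat\mu$ is arbitrary. The next theorem therefore contains OLR's Theorem 3.1.

**THEOREM 3.1.** *If Assumptions 1 and 3(a) hold, then*

$$\hat\lambda_s=O_p(n^{-1/2}),\qquad s=1,\dots,r_1.$$

*If Assumption 3(b) also holds, then the limit*

$$\alpha=\lim_{n\to\infty}\Pr(\hat\lambda_{r_1+1}=\dots=\hat\lambda_r=1)$$

*exists, and $0<\alpha<1$.*

The proof is in Appendix B. OLR conjectured that their independence condition could be weakened to conditional independence of $Y$ and $\widetilde X$ given $\overline X$. Subject to Assumption 3(b), Theorem 3.1 confirms this for the smoothing parameters, and it shows that conditional mean independence is enough. Assumption 3(b) holds, for instance, whenever $\mathcal D$ is a product set and $\mathrm E(u_i^2)>0$.

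### 3.1. Ordered Regressors

For an ordered, integer-valued component, OLR use the kernel factor $\lambda_s^{|x_s-z_s|}$. Our proofs use only two properties of the kernel. First, $L(x,z,\lambda)$ is a monomial in $\lambda$, symmetric in $x$ and $z$, that contains $\lambda_s$ exactly when $x_s\ne z_s$. Second, it equals $\lambda_s$ for the pair in Assumption 2.

All three theorems therefore hold with ordered components, provided that the pair for each relevant ordered component can be chosen with $|x_s-z_s|=1$. This is automatic when $\mathcal D$ is a product of integer intervals.

## 4. A BINARY EXAMPLE

With a single binary irrelevant regressor, the limiting criterion of Appendix B can be examined by hand.

**PROPOSITION 4.1.** *Let Assumptions 1 and 3(a) hold with $\sigma^2(x)\equiv\sigma^2>0$. Let $\widetilde X\in\{0,1\}$ be independent of $(Y,\overline X)$, with $q_j=\Pr(\widetilde X=j)>0$. Let $\overline X$ have $k$ support points and probability function $\bar p$.*

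*(i) If $q_0\ne q_1$, then $\hat\tau$ is not $o_p(n^{-1/2})$.*

*(ii) If $q_0=q_1$, then $\hat\tau=o_p(n^{-1/2})$ and $\alpha=\Pr(\chi^2_k<k)$. Moreover, with*

$$\Sigma(x)=\frac{2\sigma^2(1+\hat\mu^2)}{\bar p(\bar x)(1+\hat\mu)^2},$$

*the ratio $\sqrt n\,[\hat g(x)-g(x)]/\sqrt{\Sigma(x)}$ has a limit distribution whose second moment exceeds one.*

The proof is in Appendix C. Thus the rate in Theorem 3.1 cannot be improved in general, although it is not exact for every design, as OLR's discussion suggests it is. For $k=4$, part (ii) gives $\alpha=1-3e^{-2}\approx0.594$. This agrees with the frequency of about 60% reported in their Section 4.3.

The quantity $\Sigma(x)$ is the variance in OLR's Theorem 3.2, evaluated at the CV choice of $\mu$. Their bias correction is linear in $\hat\tau$ and hence negligible in case (ii). The standard normal limit asserted in that theorem therefore fails here. The reason is that $\hat\mu$ remains random in the limit and depends on the same errors as the cell means.

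## NOTES

1. With probability tending to one, $CV$ is defined and continuous on all of $[0,1]^r$; see Appendix A. The definition of $\hat\lambda$ on the remaining samples is immaterial.

2. OLR's proof uses positive definiteness of the leading quadratic form in $\lambda$, which their assumption does not guarantee. If $X$ is uniform on $\{0,1\}^2$ and $g(x)=\mathbf 1(x_1\ne x_2)$, then the sums (1) equal $\pm(\lambda_1+\lambda_2)/4$. The assumption holds, but the form has rank one. Lemma A.2 needs only nonnegative $\lambda$ and covers this case.

## APPENDIX A: Proofs of Theorems 2.1 and 2.2

**A.1. Preliminaries.** To treat both cases together, we work under Assumptions 1 and 3(a) and allow $r_1=r$. In that case $\mu$ is absent and Assumption 3(a) is Assumption 2. We use the following notation.

1. The norm $|\cdot|$ is the sum of absolute values. Sums over $x$ and $z$ run through $\mathcal D$. The positive constants $c$ and $C$ depend only on the distribution of $(X,Y)$ and may change from line to line.

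2. For cell $x$, let $f_x$ be its sample frequency, let $y_x$ be its sample mean of $Y$ (zero if the cell is empty), and let $w_x=n^{-1}\sum_{i:X_i=x}(Y_i-y_x)^2$.

3. With $L_{xz}=L_{xz}(\lambda)=L(x,z,\lambda)$, put
$$a_x=\sum_zf_zL_{xz}-\frac1n,\qquad d_x=\sum_zf_zL_{xz}(y_x-y_z).$$

4. Put $\delta_n=\max\{|y_x-y_z|:\bar x=\bar z\}$. Note that $\delta_n=0$ when $r_1=r$.

Let $\xi_{n,x}=\sqrt n\,[y_x-g(x)]$. For a nonempty cell this equals $f_x^{-1}n^{-1/2}\sum_iu_i\mathbf 1(X_i=x)$. The law of large numbers and the central limit theorem give

$$f_x\xrightarrow{p}p(x),\qquad w_x\xrightarrow{p}p(x)\sigma^2(x),\qquad \xi_n\xrightarrow{d}Z,\tag{A.1}$$

where the components $Z_x$ are independent $N(0,\sigma^2(x)/p(x))$.

Let $\gamma$ be the smallest nonzero value of $|g(x)-g(z)|$. Call a sample *regular* if, for every $x$,

$$f_x-\frac1n\ge\frac{p(x)}2,\qquad |y_x-g(x)|\le\frac\gamma4,\qquad \frac{p(x)\sigma^2(x)}2\le w_x\le p(x)\sigma^2(x)+1.$$

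By (A.1), the sample is regular with probability tending to one.

If $\bar x=\bar z$, then $L_{xz}$ does not involve $\tau$. Otherwise it contains a factor $\tau_s$, so $L_{xz}\le|\tau|$. Hence, for a regular sample and all $\lambda=(\tau,\mu)$,

$$c\le a_x\le1,\qquad |a_x(\tau,\mu)-a_x(0,\mu)|\le|\tau|,\qquad |d_x|\le\delta_n+C|\tau|.\tag{A.2}$$

**A.2. Proofs.**

**Proof of Theorem 2.1.** Here $\delta_n=0$, so Lemma A.3 below gives $|\hat\lambda|\le C/n$ for every regular sample. ■

**Proof of Theorem 2.2.** By (A.2) and Theorem 2.1, in every cell

$$\hat p(x)=f_x+O_p(n^{-1}),\qquad \hat g(x)=y_x-d_x/\hat p(x)=y_x+O_p(n^{-1}).$$

Consequently,

$$\hat p(x)\hat\sigma^2(x)=\sum_zL_{xz}(\hat\lambda)\{w_z+f_z[y_z-\hat g(z)]^2\}\xrightarrow{p}p(x)\sigma^2(x).$$

The result follows from (A.1) and Slutsky's lemma. ■

We now prove the three lemmas behind these results. They are deterministic statements about a regular sample.

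**LEMMA A.1.** *For a regular sample, $CV(\lambda)=n\sum_xw_x+H_n(\lambda)+R_n(\lambda)$, where*

$$H_n=\sum_xw_x\psi_n(a_x),\qquad \psi_n(a)=\frac2a+\frac1{na^2},\qquad R_n=n\sum_x\frac{f_xd_x^2}{a_x^2}.$$

**Proof.** If $X_i=x$, then

$$Y_i-\hat g_{-i}(X_i)=\frac{\sum_j(Y_i-Y_j)L(X_j,x,\lambda)}{na_x}=\Big(1+\frac1{na_x}\Big)(Y_i-y_x)+\frac{d_x}{a_x}.$$

Square and sum over the observations in cell $x$. The cross term vanishes, leaving $nw_x+w_x\psi_n(a_x)+nf_xd_x^2/a_x^2$. ■

On the interval $[c,1]$ in (A.2), we have for all $n$

$$-C\le\psi_n'\le-2.\tag{A.3}$$

Smoothing thus lowers the penalty $H_n$ at a bounded rate. The next lemma shows how much it costs in fit.

**LEMMA A.2.** *For a regular sample, $R_n(\tau,\mu)\ge cn|\tau|^2$ for all $(\tau,\mu)\in[0,1]^r$.*

**Proof.** Because $L_{xz}=L_{zx}$,

$$\sum_xf_xy_xd_x=\frac12\sum_{x,z}f_xf_zL_{xz}(y_x-y_z)^2.\tag{A.4}$$

Every term on the right is nonnegative. For each $s\le r_1$, the pair supplied by Assumption 3(a) has $L_{xz}=\tau_s$ and $|y_x-y_z|\ge\gamma/2$. The right side is therefore at least $c|\tau|$. By the Cauchy–Schwarz inequality and $a_x\le1$, the left side is at most $C(\sum_xf_xd_x^2)^{1/2}\le C(R_n/n)^{1/2}$. ■

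**LEMMA A.3.** *For a regular sample, every minimizer of $CV$ satisfies $|\hat\tau|\le C(n^{-1}+\delta_n)$.*

**Proof.** By (A.2) and (A.3),

$$H_n(0,\hat\mu)-H_n(\hat\tau,\hat\mu)\le C|\hat\tau|,\qquad R_n(0,\hat\mu)\le Cn\delta_n^2.$$

Since $CV(\hat\tau,\hat\mu)\le CV(0,\hat\mu)$, Lemmas A.1 and A.2 give

$$cn|\hat\tau|^2\le R_n(\hat\tau,\hat\mu)\le C|\hat\tau|+Cn\delta_n^2.$$

One of the last two terms is at least $cn|\hat\tau|^2/2$. Hence $|\hat\tau|\le C/n$ or $|\hat\tau|\le C\delta_n$. ■

## APPENDIX B: Proof of Theorem 3.1

Let $\iota$ be the vector of $r_2$ ones. We use the portmanteau inequality: if $\theta_n\xrightarrow{d}\theta$ and $U$ is open, then $\liminf\Pr(\theta_n\in U)\ge\Pr(\theta\in U)$ (van der Vaart, 1998, Lem. 2.2).

**Proof of Theorem 3.1.** Since $g(x)=g(z)$ when $\bar x=\bar z$, we have $\sqrt n\,\delta_n\le|\xi_n|=O_p(1)$. Lemma A.3 now gives $\hat\tau=O_p(n^{-1/2})$.

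From here on, suppose that Assumption 3(b) holds as well. With $\varepsilon$ as in Lemma B.1 below, (A.1) gives

$$\liminf_{n\to\infty}\Pr(\hat\mu=\iota)\ge\Pr(|Z|<\varepsilon/2)>0.$$

Lemma B.2 shows that the limit exists and is less than one. ■

**LEMMA B.1.** *There is an $\varepsilon>0$ such that, for any regular sample with $\sqrt n\,\delta_n+n^{-1/2}<\varepsilon$, every minimizer of $CV$ has $\hat\mu=\iota$.*

**Proof.** Replacing $\mu$ by $\iota$ does not decrease any $a_x$. For $s>r_1$ and the pair $x,z$ in Assumption 3(b), it raises $L_{xz}$ from at most $\mu_s$ to one. It therefore raises $a_x$ by at least $f_z(1-\mu_s)$. By (A.3), $H_n$ falls by at least $2w_xf_z(1-\mu_s)\ge c(1-\mu_s)$. Averaging over $s$, we obtain

$$H_n(\tau,\mu)-H_n(\tau,\iota)\ge c|\iota-\mu|.\tag{B.1}$$

Each term of $d_x$ contains either a difference bounded by $\delta_n$ or a factor $\tau_s$. This remains true after differentiation in $\mu$, so

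$$|d_x|+|\nabla_\mu d_x|\le C(\delta_n+|\tau|).$$

Also $a_x\ge c$ and $|\nabla_\mu a_x|\le C$. Hence $|\nabla_\mu R_n|\le Cn(\delta_n+|\tau|)^2$. Together with (B.1) and Lemma A.3, this yields

$$0\ge CV(\hat\tau,\hat\mu)-CV(\hat\tau,\iota)\ge\big[c-Cn(\delta_n+n^{-1})^2\big]\,|\iota-\hat\mu|.$$

The bracket is at least $c-C\varepsilon^2$, which is positive for small $\varepsilon$. ■

The two rates and the positive lower bound on the removal probability are now proved. It remains to identify the limit.

**LEMMA B.2.** *The probability $\Pr(\hat\mu=\iota)$ converges to a limit less than one.*

**Proof.** *Step 1: rescaling.* Put $h=n^{-1/2}$ and $\theta_n=(h,f,w,\xi_n)$. For $\xi\in\mathbb R^{\mathcal D}$, put $\theta(\xi)=(0,p,p\sigma^2,\xi)$, so that $\theta_n\xrightarrow{d}\theta(Z)$. Substituting $\tau=ht$ in $H_n+R_n$ gives

$$Q_n(t,\mu)=\sum_x\frac{w_x(2a_x+h^2)+f_x(d_x/h)^2}{a_x^2},$$

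where

$$\frac{d_x}h=\sum_zf_zL_{xz}(ht,\mu)\Big[\xi_{n,x}-\xi_{n,z}+\frac{g(x)-g(z)}h\Big].$$

Whenever $g(x)\ne g(z)$, the monomial $L_{xz}(ht,\mu)$ contains a factor $h$. Thus $a_x$ and $d_x/h$ are fixed polynomials in $(t,\mu,\theta_n)$. Their values at $\theta(\xi)$ are

$$A_x=\sum_zp(z)L_{xz}(0,\mu)\ge p(x),$$

$$D_x=\sum_zp(z)\big\{L_{xz}(0,\mu)(\xi_x-\xi_z)+t'\nabla_\tau L_{xz}(0,\mu)\,[g(x)-g(z)]\big\}.$$

By a *$\xi$-sequence* we mean a deterministic sequence of regular samples, each with a minimizer $(ht_n,\mu_n)$ of $CV$, along which $\theta_n\to\theta(\xi)$. The sample sizes may run through any sequence tending to infinity. Along a $\xi$-sequence, $Q_n$ and its gradient converge uniformly on compact subsets of $[0,\infty)^{r_1}\times[0,1]^{r_2}$ to $Q=H+R$ and its gradient, where

$$H(\mu)=2\sum_x\frac{p(x)\sigma^2(x)}{A_x},\qquad R(t,\mu;\xi)=\sum_x\frac{p(x)D_x^2}{A_x^2}.\tag{B.2}$$

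By Lemma A.3, $t_n$ is bounded. Passing to the limit in $Q_n(t_n,\mu_n)\le Q_n(t,\mu)$ shows that every limit point $(t^*,\mu^*)$ of $(t_n,\mu_n)$ minimizes $Q$.

*Step 2: a threshold.* The argument for (B.1), applied to $A_x$ and the function $2/a$, gives $H(\mu)-H(\iota)\ge c|\iota-\mu|$. Define

$$R_*(\xi)=\inf_{t\ge0}R(t,\iota;\xi),\qquad T(\xi)=\sup_{t\ge0,\ \mu\ne\iota}\frac{R_*(\xi)-R(t,\mu;\xi)}{H(\mu)-H(\iota)}.$$

Both extrema can be taken over countable dense sets, so $T$ is measurable. It takes values in $[0,\infty]$ because $R(0,0;\xi)=0$.

We claim that, along any $\xi$-sequence, eventually $\mu_n\ne\iota$ if $T(\xi)>1$, and eventually $\mu_n=\iota$ if $T(\xi)<1$. It suffices to consider subsequences along which $(t_n,\mu_n)\to(t^*,\mu^*)$.

If $T(\xi)>1$, then some point has $Q<H(\iota)+R_*=\inf_tQ(t,\iota)$. Hence $\mu^*\ne\iota$, which proves the first assertion.

If $T(\xi)<1$, then for all $(t,\mu)$,

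$$Q(t,\mu)\ge H(\iota)+R_*+c[1-T(\xi)]\,|\iota-\mu|.$$

Since $Q(t^*,\mu^*)\le H(\iota)+R_*$, we have $\mu^*=\iota$, and equality holds at $(t^*,\iota)$. The same inequality then forces $\partial Q/\partial\mu_s<0$ at $(t^*,\iota)$ for every $s>r_1$. By Step 1, eventually $\partial Q_n/\partial\mu_s<0$ at the minimizer $(t_n,\mu_n)$. This is possible only if $\mu_{n,s}=1$, which proves the second assertion.

*Step 3: probabilities.* Let $G$ be a Borel set. Suppose that a property $\mathcal P$ of a sample and its minimizer holds eventually along every $\xi$-sequence with $\xi\in G$. Then each such $\theta(\xi)$ has an open neighborhood such that $\mathcal P$ holds whenever the sample is regular and $\theta_n$ lies in that neighborhood. Otherwise the exceptions would form a $\xi$-sequence. The portmanteau inequality, applied to the union of these neighborhoods, gives

$$\liminf_{n\to\infty}\Pr(\mathcal P)\ge\Pr(Z\in G).\tag{B.3}$$

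Applying this to both assertions of Step 2, we obtain

$$\Pr(T(Z)<1)\le\liminf\Pr(\hat\mu=\iota)\le\limsup\Pr(\hat\mu=\iota)\le\Pr(T(Z)\le1).$$

Each $D_x$ is linear in $(t,\xi)$, so $T(\rho\xi)=\rho^2T(\xi)$ for $\rho>0$. Using polar coordinates for a standard normal vector, write $Z=\rho V$, where $\rho^2$ is chi-square and independent of $V$. Given $V$, at most one value of $\rho$ makes $T(Z)=1$. Hence $\Pr(T(Z)=1)=0$, and the limit exists:

$$\alpha=\Pr(T(Z)<1).\tag{B.4}$$

Finally, at $\mu=\iota$ the difference $D_x/A_x-\xi_x$ depends on $x$ only through $\bar x$. For a pair $x,z$ in Assumption 3(b), this gives $R_*(\xi)\ge c(\xi_x-\xi_z)^2$. Taking $(t,\mu)=(0,0)$ in the definition of $T$ shows that $T(Z)>0$ almost surely, and so $T(V)>0$ almost surely. Since $\rho$ is unbounded and independent of $V$, we get $\Pr(T(Z)>1)>0$. Thus $\alpha<1$. ■

## APPENDIX C: Proof of Proposition 4.1

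By rescaling $Y$, we may take $\sigma^2=1$. Write $x=(v,j)$ with $v=\bar x$, and put

$$\Delta_v=\xi_{(v,0)}-\xi_{(v,1)},\qquad \omega_j=\frac{(-1)^j\mu q_{1-j}}{q_j+\mu q_{1-j}},$$

$$\beta_v(t)=\frac1{\bar p(v)}\sum_{s\le r_1}t_s\sum_{v'\sim_sv}\bar p(v')[g(v)-g(v')],$$

where $v'\sim_sv$ means that the two points differ only in component $s$. Symmetrizing as in (A.4) gives $\sum_v\bar p(v)^2g(v)\beta_v(t)\ge c|t|$ for $t\ge 0$. Hence the vector $\beta(t)$ is nonzero for every nonzero $t\ge0$.

Direct substitution gives $A_x=\bar p(v)(q_j+\mu q_{1-j})$ and $D_x/A_x=\omega_j\Delta_v+\beta_v(t)$. By (B.2),

$$Q=2k\sum_{j=0}^1\frac{q_j}{q_j+\mu q_{1-j}}+\sum_v\bar p(v)\big[(q_0\omega_0^2+q_1\omega_1^2)\Delta_v^2+2m(\mu)\Delta_v\beta_v(t)+\beta_v(t)^2\big],\tag{C.1}$$

where

$$m(\mu)=q_0\omega_0+q_1\omega_1=\frac{q_0q_1(q_1-q_0)\mu(1-\mu)}{(q_0+\mu q_1)(q_1+\mu q_0)}.$$

**Proof of (i).** Let $e_1$ be the first unit vector, and define the nonzero linear form

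$$\ell(\xi)=(q_1-q_0)\sum_v\bar p(v)\Delta_v\beta_v(e_1).$$

Let $G=\{\xi:T(\xi)>1,\ \ell(\xi)<0\}$. In the representation $Z=\rho V$, we have $\Pr(\ell(V)<0)=1/2$ and $T(V)>0$ almost surely. Hence $\Pr(Z\in G)>0$.

For $\xi\in G$, no point $(0,\mu)$ minimizes $Q$. The value $\mu=1$ is excluded by $T(\xi)>1$. At $(0,0)$ we have $\partial Q/\partial\mu=H'(0)<0$. At $(0,\mu)$ with $0<\mu<1$ we have $\partial Q/\partial t_1<0$.

Thus $\liminf|t_n|>0$ along every $\xi$-sequence with $\xi\in G$. By (B.3), for every deterministic sequence $\varepsilon_n\to0$,

$$\liminf\Pr(\sqrt n\,|\hat\tau|>\varepsilon_n)\ge\Pr(Z\in G)>0.$$

This rules out $\sqrt n\,\hat\tau=o_p(1)$. ■

**Proof of (ii).** Put $\kappa=(1-\mu)/(1+\mu)$, define $\hat\kappa$ likewise, and let

$$\eta_v=\tfrac12\sqrt{\bar p(v)}\,\Delta_v,\qquad \zeta_v=\tfrac12\sqrt{\bar p(v)}\,[\xi_{(v,0)}+\xi_{(v,1)}],\qquad S=\sum_v\eta_v^2.$$

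At $\xi=Z$, the variables $\eta_v$ and $\zeta_v$ are all independent standard normal. Formula (C.1) becomes

$$Q=2k(1+\kappa)+(1-\kappa)^2S+\sum_v\bar p(v)\beta_v(t)^2.$$

Hence $R_*=S$ and $T=\sup_{0<\kappa\le1}(2-\kappa)S/(2k)=S/k$. By (B.4), $\alpha=\Pr(\chi_k^2<k)$.

The unique minimizer of $Q$ has $t=0$ and $\kappa=\kappa^*(\xi)=1-k/\max(S,k)$. (This is the familiar shrinkage factor selected by Stein's unbiased risk estimate; see Tibshirani and Rosset, 2019.) The function $\kappa^*$ is continuous. Step 1 of Lemma B.2 and (B.3), with $G=\mathbb R^{\mathcal D}$, therefore give $\sqrt n\,\hat\tau=o_p(1)$ and $\hat\kappa=\kappa^*(\xi_n)+o_p(1)$. It follows that

$$\sqrt n\,[\hat g(x)-g(x)]=\frac{\xi_{n,(v,j)}+\hat\mu\,\xi_{n,(v,1-j)}}{1+\hat\mu}+o_p(1).$$

Since $\Sigma(x)=(1+\hat\kappa^2)/\bar p(v)$, the ratio in the proposition converges in distribution to

$$\frac{\zeta_v+(-1)^j\kappa^*\eta_v}{\sqrt{1+(\kappa^*)^2}},$$

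evaluated at $\xi=Z$. By symmetry, $\mathrm E(\eta_v^2|S)=S/k$, so the second moment of this limit is

$$\mathrm E\left[\frac{1+(\kappa^*)^2S/k}{1+(\kappa^*)^2}\right].$$

The integrand equals one when $S\le k$ and exceeds one when $S>k$. The second moment is therefore greater than one. ■
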